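\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathit{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}

\begin{document}

\begin{center}
{\large\bf Limits to generating Ising models via linear relations\\ with hidden variables}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small
\noindent{\bf Abstract:}
Palindromic Ising models on hollow trees can be generated by linear main-effect regressions. We ask how much further one gets with arbitrarily many hidden variables, when each regression has to yield probabilities at all level combinations of its regressors. With binary hidden variables, all palindromic Ising models on a graph can be approximated if and only if it is a subgraph of a hollow tree. Every other graph has a model at total variation distance more than $1/6$ from all such systems. With hidden variables of a bounded number of levels, all attractive palindromic models on a class of graphs can be approximated if and only if the class has bounded treewidth. Finally, there are models on $d$ nodes of degree at most three which need hidden variables with exponentially many levels, even to come within distance $0.99$. The examples all have strong interactions: for a fixed $d$, every palindromic distribution close enough to independence can be generated exactly.

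\medskip
\noindent{\bf Keywords:} Coalescing lineages; Graph minor; Hidden variable; Hollow tree; Inequality constraint; Linear probability model; Palindromic distribution; Treewidth; Triangular system.
}

\subsection*{1 Introduction}

Ever since Joseph Berkson advocated logits in 1944, regressions which are linear in the probabilities of a binary response have had a competitor. They have nevertheless kept returning, because their moments obey simple recursions. Roy Glauber used this in 1963 to solve the dynamics of the Ising chain. In 1975, Richard Holley and Thomas Liggett analysed the voter model by tracing its linear updates backwards in time, and ten years later Adrian Raftery proposed additive transition probabilities for Markov chains of high order. For generating correlated binary variables in this way, see Qaqish (2003) and Wermuth, Marchetti and Cox (2009).

An Ising model for variables with levels $-1,1$ is palindromic if its probabilities have the form
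$$
\pi(\omega)\ \propto\ \exp\Big(\sum_{ij}\lambda_{ij}\,\omega_i\omega_j\Big),
$$
where the sum is over the edges of a graph. It is attractive if all $\lambda_{ij}\ge 0$. Wermuth and Marchetti (2017) introduced hollow trees, the graphs obtained by pasting edges and cycles along single nodes or edges. They showed that palindromic Ising models on them can be handled by linear regressions with at most two regressors; see also Marchetti and Wermuth (2016, 2017). They also noted that a main-effect logit regression on three regressors is no longer linear.

This last fact concerns regressions of observed variables on each other. It leaves open whether the same distribution could be generated linearly by a detour through variables that are afterwards ignored. There are reasons to expect so. For log-linear models with only 2-factor terms, enough hidden binary variables remove all restrictions; see Mont\'ufar and Rauh (2017). Every attractive palindromic Ising model results from copying fair signs within the blocks of a random partition; see Edwards and Sokal (1988) and, for such constructions in general, Steif and Tykesson (2019). And we shall see that linear regressions with hidden variables generate an open set of palindromic distributions, so that no count of parameters can settle the matter.

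We show that the detour does not enlarge the class of graphs. Provided each regression yields probabilities at all level combinations of its regressors, the subgraphs of hollow trees are precisely the graphs on which all palindromic Ising models can be approximated with binary hidden variables. The obstacle is an inequality among the moments of any four variables. Allowing more levels does not remove the obstacles. Attractive models still cannot all be approximated on graphs of large treewidth. Some sparse models with interactions of both signs need exponentially many levels, just as when the whole table is stored in one hidden variable.

We know of no earlier lower bounds for these systems that allow an unrestricted number of hidden variables. The closest results concern other generating processes. Mont\'ufar and Morton (2015) use modes to show that a distribution is not a small mixture of product distributions, and Lovett and Viola (2012) prove that circuits of bounded depth cannot sample error-correcting codes. We too use modes and codes as targets. But our systems have no bound on size or depth, and the arguments differ.

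The paper is arranged as follows. Section 2 defines the systems and recalls how they are traced backwards. Section 3 contains the three theorems, each with the inequality on which it rests. Two small examples follow in Section 4 and a discussion in Section 5. The longer proofs are in appendices.

\subsection*{2 Some terminology and results for main-effect systems}

A \emph{main-effect system} is a finite sequence of discrete variables $Y_1,\dots,Y_m$ generated by
\begin{equation}\label{sys}
\Pr(Y_t=y\mid y_1,\dots,y_{t-1})=\alpha_t(y)+\sum_{u<t}\alpha_{tu}(y,y_u),
\end{equation}
where the right-hand side is a probability distribution in $y$ at every level combination $y_1,\dots,y_{t-1}$. This requirement holds automatically when the joint distribution is strictly positive. For levels $-1,1$ and with $Y_0=1$, it gives the linear regressions
\begin{equation}\label{lin}
\E(Y_t\mid Y_1,\dots,Y_{t-1})=\sum_{u=0}^{t-1}\beta_{tu}Y_u,\qquad \sum_{u=0}^{t-1}|\beta_{tu}|\le 1 .
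\end{equation}

The observed variables $X_1,\dots,X_d$ have levels $-1,1$, and each is a function of one of the $Y_t$. By appending them, we may take them to be the last $d$ variables of the system. For $k\ge2$, let $\M_k$ be the set of distributions of $X$ arising from systems, of any length, whose variables have at most $k$ levels. The total variation distance of a distribution $\pi$ from this set is
$$
\Delta_k(\pi)=\inf_{\mu\in\M_k}\Big\{1-\sum_x\min\big(\pi(x),\mu(x)\big)\Big\}.
$$
It is continuous in $\pi$, and it cannot increase by marginalising.

The requirement on all level combinations cannot be dropped. Without it, one could list the patterns $\omega^1,\omega^2,\dots$ in the support of any $\pi$, generate their indicators $I_j$ with probabilities $q_j(1-\sum_{l<j}I_l)$ for suitable $q_j$, and put $X=\sum_j I_j\omega^j$.

The following representation is known; see Pfeffer (2001).

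\begin{lem}\label{one}
A main-effect system can be written as $Y_t=\phi_t(Y_{p_t})$, where $Y_0$ is constant, $p_t\in\{0,\dots,t-1\}$ is a random parent, $\phi_t$ is a random function, and the choices $(p_t,\phi_t)$ are independent for different $t$.
\end{lem}

\begin{proof}
Subtract from each $\alpha_{tu}(y,\cdot)$ its minimum and add this minimum to $\alpha_t(y)$. All terms in \eqref{sys} are then nonnegative. Their total is always one, so $\theta_u=\sum_y\alpha_{tu}(y,z)$ does not depend on $z$. Choose $p_t=u\ge1$ with probability $\theta_u$ and draw each $\phi_t(z)$ from $\alpha_{tu}(\cdot,z)/\theta_u$. With the remaining probability, put $p_t=0$ and draw $Y_t$ from the normalised $\alpha_t$.
\end{proof}

As for the voter model, we trace the observed variables backwards. The \emph{lineage} of $X_i$ starts at its own index in the system and steps from $u$ to $p_u$ until it reaches 0. We go through the stages $t=m,m-1,\dots,0$, and at stage $t$ the information $\F_t$ consists of the choices $(p_u,\phi_u)$ with $u>t$. The position of a lineage at stage $t$ is its first index that is at most $t$. A \emph{cluster} is the set of all $i$ whose lineages are at a given position. The size $W_t$ of a largest cluster grows from $W_m=1$ to $W_0=d$. Three facts are immediate from Lemma \ref{one}.
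\begin{itemize}
\item[(a)] $(Y_1,\dots,Y_t)$ is independent of $\F_t$.
\item[(b)] Given $\F_t$, the vector $X_D$ of a cluster $D$ is a known function of a single $Y_u$. It therefore has at most $k$ possible values.
\item[(c)] From stage $t$ to $t-1$, only the cluster $D$ at position $t$ moves; it may be empty. The joint conditional distribution of the $X_i$ with $i\notin D$ is the same given $\F_{t-1}$ as given $\F_t$.
\end{itemize}

Graphs are finite, simple and connected. A graph $H$ is a \emph{minor} of $G$ if it is obtained from a subgraph of $G$ by contracting edges. The \emph{treewidth} of $G$ is one less than the smallest possible size of a largest clique in a chordal graph containing $G$.

\begin{lem}\label{minor}
If $H$ is a minor of $G$, then each palindromic Ising model on $H$ is a limit of margins of palindromic Ising models on $G$. The latter can be taken attractive if the former is.
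\end{lem}

\begin{proof}
Let the interactions tend to $+\infty$ along a spanning tree of each contracted set. Put each interaction of $H$ on one edge joining the corresponding two sets, and put zero elsewhere. Then retain one variable from each set.
\end{proof}

By continuity, the zero interactions may be replaced by small positive ones. Hence our lower bounds also hold when every edge is required to carry a dependence.

A graph has no minor $K_4$, the complete graph on four nodes, if and only if it is a subgraph of a hollow tree. Pasting along nodes or edges cannot create such a minor. Conversely, the edge-maximal graphs without it, on three or more nodes, are those built by pasting triangles along edges; see Diestel (2017, Section 7.3). In particular, a graph without this minor has a node with at most two neighbours.

\subsection*{3 On what hidden variables can and cannot achieve}

\subsubsection*{3.1 Binary hidden variables and hollow trees}

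We begin with what can be gained. The proof is in App.~A.

\begin{prop}\label{weak}
For each $d$, all distributions with $\pi(\omega)=\pi(-\omega)$ in some neighbourhood of the uniform distribution belong to $\M_2$.
\end{prop}

Thus the constraints on $\M_2$ have to be inequalities. To state the first, we write $\xi_B=\E\prod_{i\in B}X_i$ for the linear interactions. In a palindromic distribution, $\xi_{ij}$ is the correlation $\rho_{ij}$.

\begin{prop}\label{four}
Any four variables with a distribution in $\M_2$ satisfy
\begin{equation}\label{ineq}
\big|\,2\xi_{1234}-\xi_{12}\xi_{34}-\xi_{13}\xi_{24}-\xi_{14}\xi_{23}\,\big|\le1 .
\end{equation}
\end{prop}

\begin{proof}
For $a,b,c,e\in\{0,\dots,m\}$, let $T(a,b,c,e)$ be the expression between the bars, computed for $Y_a,Y_b,Y_c,Y_e$. It is symmetric in its arguments. We use induction on $a+b+c+e$.

If two indices coincide, say $a=b$, let $U=Y_aY_c$ and $V=Y_aY_e$ have means $u$ and $v$. Then $T=\E(UV)-2uv$. Now $\E(UV)=1-\E|U-V|\le1-|u-v|$, and $-2uv\le|u-v|$ on $[-1,1]^2$. Hence $T\le1$. Replacing $V$ by $-V$ gives $T\ge-1$.

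If the indices are distinct, let $a$ be the largest. Each term of $T$ contains $Y_a$ exactly once, so that by \eqref{lin}
$$
T(a,b,c,e)=\sum_{u<a}\beta_{au}\,T(u,b,c,e).
$$
The claim follows from $\sum_u|\beta_{au}|\le1$.
\end{proof}

That products of moments of different variables follow the same recursion as a joint moment is familiar from the Pfaffian formulae for annihilating particles; see Tribe and Zaboronski (2011).

\begin{thm}\label{thm1}
If $G$ is a subgraph of a hollow tree, then every palindromic Ising model on $G$ belongs to $\M_2$, and no hidden variable is needed. On every other graph, some palindromic Ising model has $\Delta_2>1/6$.
\end{thm}

\begin{proof}
The first part is in substance due to Wermuth and Marchetti (2017). Take a node with at most two neighbours. Its conditional mean, given all other variables, is an odd function of at most two binary variables and hence linear. Marginalising over it changes at most the interaction between these neighbours. This leaves a palindromic Ising model on a minor of $G$, so induction applies.

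For the second part, let $\pi_0$ be uniform on the six patterns of four variables with sum zero. It is the limit of the model on $K_4$ with all $\lambda_{ij}=\lambda\to-\infty$. By Lemma \ref{minor}, it suffices to show that $\Delta_2(\pi_0)>1/6$.

Let $\mu\in\M_2$ and consider the vector
$$
\tfrac12\big(X_1X_2+X_3X_4,\ X_1X_3+X_2X_4,\ X_1X_4+X_2X_3\big).
$$
It is zero when $X_1X_2X_3X_4=-1$, an event of probability $R$, say. Otherwise it takes the values $(1,1,1)$, $(1,-1,-1)$, $(-1,1,-1)$, $(-1,-1,1)$, with probabilities $q_0,q_1,q_2,q_3$. The squared length of its mean is $4\sum q_j^2-(1-R)^2$, and this is at least $\xi_{12}\xi_{34}+\xi_{13}\xi_{24}+\xi_{14}\xi_{23}$. Since $\xi_{1234}=1-2R$, inequality \eqref{ineq} gives
$$
4\sum q_j^2\ \ge\ 2-6R+R^2 .
$$
Under $\pi_0$, the probabilities $(R,q_0,q_1,q_2,q_3)$ are $(0,0,\frac13,\frac13,\frac13)$. Let $\varepsilon$ be the total variation distance between these two vectors; it is at most that between $\mu$ and $\pi_0$. The negative deviations of the $q_j$ add up to $-\varepsilon$, the positive ones to $\varepsilon-R$, and $q_1+q_2+q_3\le1-R$. Therefore
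$$
\sum q_j^2\ \le\ \tfrac13-\tfrac23R+\varepsilon^2+(\varepsilon-R)^2 .
$$
Together, these give $\frac23\le\frac{10}3R+4\varepsilon^2+4(\varepsilon-R)^2-R^2$. The right-hand side is convex in $R\in[0,\varepsilon]$, so $\frac23\le\max(8\varepsilon^2,\ \frac{10}3\varepsilon+3\varepsilon^2)$. Thus $\varepsilon\ge(\sqrt{43}-5)/9>1/6$.
\end{proof}

\subsubsection*{3.2 Attractive models and hidden variables with more levels}

The model in the last proof has negative interactions which cannot all be satisfied at once. One might blame this conflict, or the restriction to two levels. The next inequality shows that there is a more general obstacle: a main-effect system cannot have sharp modes which divide the variables in too many different ways.

For a pattern $c\in\{-1,1\}^d$, let $U_s(c)$ be the set of patterns which differ from $c$ in at least one and at most $s$ places.

\begin{prop}\label{modes}
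Let $1\le s<d$, and let $\C$ be a set of patterns which has more than $k$ different restrictions to every set of $s+1$ nodes. If $\mu\in\M_k$ is positive on $\C$, then
\begin{equation}\label{modeineq}
\sum_{c\in\C}\frac{\mu\{U_s(c)\}}{\mu(c)}\ \ge\ 2^{-1-s/2}.
\end{equation}
\end{prop}

The proof uses the following weak-type inequality of Burkholder (1991). Let $f$ and $g$ be martingales for the same filtration, with finitely many steps and with values in Euclidean spaces. Suppose that $g$ starts at zero and that each increment of $g$ is at most as long as the corresponding increment of $f$. Then their final values satisfy $\Pr(\|g\|\ge a)\le2\,\E\|f\|/a$ for all $a>0$.

\begin{proof}
Let $\mu_t$ be the conditional distribution of $X$ given $\F_t$. As $t$ decreases, it is a martingale that starts at $\mu_m=\mu$. Stop at the first stage $\tau$ with $W_\tau>s$. By (b) and the assumption on $\C$, some $c\in\C$ has $\mu_\tau(c)=0$.

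Now fix $c$. Each step up to stage $\tau$ moves a cluster $D$ with $|D|\le s$. By (c), the increment $\nu=\mu_{t-1}-\mu_t$ sums to zero over the $2^{|D|}$ patterns which agree with $c$ outside $D$. Hence, by the Cauchy--Schwarz inequality,
$$
\nu(c)^2\ \le\ 2^s\sum_{x\in U_s(c)}\nu(x)^2 .
$$
Apply Burkholder's inequality to $g=\mu_t(c)-\mu(c)$ and to the vector $f=2^{s/2}(\mu_t(x))_{x\in U_s(c)}$, both stopped at $\tau$. The entries of $f$ are nonnegative, so $\E\|f\|\le2^{s/2}\mu\{U_s(c)\}$. With $a=\mu(c)$, we get
$$
\Pr\{\mu_\tau(c)=0\}\ \le\ 2^{1+s/2}\,\mu\{U_s(c)\}/\mu(c).
$$
The left-hand sides add up to at least one over $c\in\C$.
\end{proof}

Call a pattern $c$ \emph{$s$-stable} in a graph if every pattern in $U_s(c)$ has more edges with unequal endpoints than $c$ has. In the attractive model $\pi$ with the same interaction $\lambda$ on all edges, one then has $\pi(x)/\pi(c)\le e^{-2\lambda}$ for $x\in U_s(c)$. So if all patterns of a set $\C$ as in Proposition \ref{modes} are $s$-stable, then $\pi$ violates \eqref{modeineq} for all large $\lambda$. Since $\pi$ is strictly positive, the violation persists in a neighbourhood of $\pi$, and $\Delta_k(\pi)>0$. Suitable graphs are constructed in App.~B and lead to the following.

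\begin{thm}\label{thm2}
{\rm(i)} Every Ising model on a graph of treewidth $w$ belongs to $\M_k$ for $k=2^{w+1}$.

{\rm(ii)} There is a polynomial $P$ such that, for every $k\ge2$, each graph of treewidth at least $P(k)$ has an attractive palindromic Ising model with $\Delta_k>0$.

{\rm(iii)} For $d=n^3$ and $n\ge2$, there is an attractive palindromic Ising model on $d$ nodes with $\Delta_k>0$ for all $k<2^{d^{1/9}}$.
\end{thm}

Part (i) is the usual junction tree construction. By (i) and (ii), a fixed number of levels suffices to approximate all attractive palindromic models on a class of graphs if and only if the class has bounded treewidth. In particular, no fixed number suffices for square lattices of growing size.

\subsubsection*{3.3 Sparse models which are far from all systems with few levels}

The distances in Theorem \ref{thm2} may be very small, because the modes used there are rare. With interactions of both signs, they can be close to one. The next result is proved in App.~C.

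\begin{prop}\label{code}
Let $\delta,r>0$, and let $\pi$ be a distribution on $\{-1,1\}^n$ with two properties.
\begin{itemize}
\item[{\rm(1)}] Its support is the union of two sets $\C_1,\C_2$, within each of which distinct patterns differ in at least $\delta n$ places.
\item[{\rm(2)}] For every set $D$ of nodes, each value of $X_D$ has probability at most $2^{-r|D|}$.
\end{itemize}
Then, for all $k\ge2$ and all integers $2\le s\le n$,
$$
\Delta_k(\pi)\ \ge\ 1-\frac{16}{\delta}\sqrt{\frac sn}-\sqrt{2k\,2^{-rs}} .
$$
\end{prop}

The idea is to cut the system at a stage where clusters of size $s$ have just appeared. The later variables are then too weakly linked to decide between distant patterns, so that the pattern has to be chosen before the cut. But it must pass through a cluster which admits only $k$ values and of which it knows nothing.

In App.~D, such distributions are obtained as limits of margins of sparse Ising models.

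\begin{thm}\label{thm3}
There is a constant $C$ such that, for every sufficiently large $d$, some palindromic Ising model $\pi$ on a graph with $d$ nodes, each having at most three neighbours, satisfies
$$
\Delta_k(\pi)\ \ge\ 1-C\sqrt{\frac{\log(kd)}{d}}\qquad\text{for all }k\ge2 .
$$
\end{thm}

Thus, for large $d$, a distance of at most $0.99$ requires $k\ge2^{cd}$, with a constant $c>0$. This is optimal apart from the value of $c$, since one hidden variable with $2^d$ levels generates any distribution.

\subsection*{4 Two small Ising models which cannot be generated}

Take the complete graph on four nodes with all $\lambda_{ij}=-\frac12\log6$. With 0 standing for level $-1$, half of the table is shown next; the other half follows by symmetry.
$$
{\small\left[\begin{array}{rrrrrrrrr}
ijk\ell\text{ with }\ell=0: &0000&1000&0100&1100&0010&1010&0110&1110\\
9506\,\pi_{ijk\ell}: &1&216&216&1296&216&1296&1296&216
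\end{array}\right]}
$$
All six correlations equal $-2590/9506=-0.272$, and $\xi_{1234}=6050/9506=0.636$. The expression in \eqref{ineq} is $1.05$. So this table is not even a limit of margins of binary linear systems, although its correlations are moderate.

For an attractive example, take the graph formed by the eight corners and twelve edges of a cube, with a common interaction $\lambda$. Let $\C$ consist of the constant pattern $+1$ and of the six patterns which are $+1$ on one face and $-1$ on the opposite face. These have at least three different restrictions to each pair of nodes. In a face pattern, each node agrees with two neighbours and disagrees with one. For $s=1$, the sum in \eqref{modeineq} is therefore
$$
48\,e^{-2\lambda}+8\,e^{-6\lambda},
$$
which is below $2^{-3/2}$ for $\lambda\ge5/2$. Hence $\Delta_2>0$ for these $\lambda$. By Lemma \ref{minor}, every graph with the cube as a minor has an attractive model with $\Delta_2>0$.

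\subsection*{5 Discussion}

Hollow trees were found by asking when a logit regression happens to be linear. Theorem \ref{thm1} shows that the boundary they mark does not depend on this way of asking. One may add any number of binary hidden variables, use any number of regressors and accept an error of $1/6$. The graphs on which all palindromic Ising models can be generated are still the subgraphs of hollow trees. Inequality \eqref{ineq} involves only four variables, so it can be checked on marginal tables before any system is specified.

All our lower bounds use strong interactions, and in Theorem \ref{thm3} these may grow with $d$. For a fixed graph, Proposition \ref{weak} shows that some such condition is needed. Its neighbourhood depends on $d$, however, and we do not know whether interactions of a fixed small size can be generated on all graphs of bounded degree. We have also not determined the graphs on which all attractive palindromic models have $\Delta_2=0$. They include the subgraphs of hollow trees and exclude every graph with the cube as a minor.

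\subsubsection*{Appendix A: Proof of Proposition \ref{weak}}

Let $\kappa_B$ be the joint cumulant of the $X_i$, $i\in B$, under $\pi$. The $\kappa_B$ for nonempty sets $B$ and the moments $\xi_B$ are polynomials in each other. Here $\kappa_B=0$ for odd $|B|$, and all $\kappa_B$ tend to zero as $\pi$ tends to the uniform distribution. Let $c_j$ be the $j$th cumulant of a fair sign. It is a Taylor coefficient of $\log\cosh$, up to a factorial, and it is nonzero for even $j$.

For each nonempty $B$ of even size, choose a sign $\sigma_B$ and $a_B\ge0$ with
$$
\sigma_B\,c_{|B|}\,2^{|B|-1}a_B^{|B|}=\kappa_B .
$$
Introduce independent hidden fair signs $H_{B,e}$, one for each $e\in\{-1,1\}^B$ with product $\sigma_B$. Given these, generate the $X_i$ independently with means
$$
Z_i=\sum_{B\ni i}a_B\sum_e e_i\,H_{B,e}.
$$
When the $\kappa_B$ are small, this is a system of the form \eqref{lin}. Its moments are $\xi_A=\E\prod_{i\in A}Z_i$. The joint cumulant of the $Z_i$, $i\in A$, is
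$$
c_{|A|}\sum_{B\supseteq A}a_B^{|A|}\sum_e\prod_{i\in A}e_i .
$$
For nonempty $A$, the inner sum vanishes unless $A=B$. So this cumulant is $\kappa_A$, and $X$ has distribution $\pi$. \qed

\subsubsection*{Appendix B: Proof of Theorem \ref{thm2}}

{\bf\textit{Part (i).}} Take a junction tree of a chordal graph which contains $G$ and has cliques of at most $w+1$ nodes, and choose a root. Use the vector of variables in each clique as one hidden variable. Each is generated from its parent alone, and a regression on a single variable has the form \eqref{sys}.

\medskip\noindent
{\bf\textit{Part (ii).}} Put $s=k^3$ and $n=2s$. Let $H$ have as nodes the integer points on the surface of $[0,n]^3$, coupled when their distance is one. It is planar and has $6n^2+2$ nodes. For each coordinate $a$ and each $h\in\{0,\dots,n-1\}$, split the nodes into $A=\{v:v_a\le h\}$ and its complement $A'$. Let $\C$ contain, for each split, the two patterns which are constant on $A$ and have the opposite sign on $A'$.

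A set of $k^3+1$ nodes takes at least $k+1$ values in some coordinate. So $\C$ has at least $2k$ restrictions to it.

We show that the patterns are $s$-stable. Write $e(\cdot,\cdot)$ for the number of edges between two sets. The edges between $A$ and $A'$ form a matching. Their endpoints in $A$ form a cycle $Q$ of length $4n$ with four corners. For $F\subset A$ with $1\le|F|\le s$, we claim that
\begin{equation}\label{iso}
e(F,A\setminus F)\ >\ |F\cap Q|\ =\ e(F,A').
\end{equation}
If $F$ does not meet $Q$, this holds because $A$ is connected. Otherwise $F\cap Q$ consists of $j\ge1$ arcs, which give $2j$ edges of $Q$ leaving $F$. Each arc contains at most one corner, since $s\le n$.

From each node of $Q$ which is not a corner, walk $s$ edges into $A$ at right angles to $Q$. Continue straight across the face $v_a=0$ if it is reached. Since $2s\le n$, these paths share no edge with each other or with $Q$. Each has $s+1$ nodes, so each one that starts in $F$ contains an edge from $F$ to $A\setminus F$. Hence $e(F,A\setminus F)\ge2j+|F\cap Q|-j$, which proves \eqref{iso}.

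The same holds with $A$ and $A'$ exchanged. Now change the signs on any nonempty set $F$ of at most $s$ nodes. This makes $e(F\cap A,A\setminus F)+e(F\cap A',A'\setminus F)$ edges unequal, and it makes at most $e(F\cap A,A')+e(F\cap A',A)$ edges equal. By \eqref{iso}, the first number is larger.

Thus $H$ has an attractive model with $\Delta_k>0$. Robertson and Seymour (1986) proved that every graph of sufficiently large treewidth has a given planar graph as a minor. By Chekuri and Chuzhoy (2016), a treewidth polynomial in the size of the planar graph suffices. Lemma \ref{minor} completes the proof.

\medskip\noindent
{\bf\textit{Part (iii).}} Take $\{1,\dots,n\}^3$ as node set, and couple two nodes when they differ in exactly one coordinate. Let $s=n-1$, and let $\C$ consist of all patterns which are functions of a single coordinate. A set of $n$ nodes takes at least $n^{1/3}=d^{1/9}$ values in some coordinate, so $\C$ has more than $k$ restrictions to it.

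Fix a pattern and its coordinate. Each node has $2(n-1)$ neighbours with the same value of this coordinate, and $n-1$ other neighbours. If at most $n-1$ signs are changed, each changed node makes at least $2(n-1)-(n-2)=n$ edges to unchanged nodes unequal, and it makes at most $n-1$ edges equal. So the patterns are $s$-stable. \qed

\subsubsection*{Appendix C: Proof of Proposition \ref{code}}

Fix a system with $n$ observed variables and distribution $\mu\in\M_k$. Put $\eta=8\sqrt{s/n}/\delta$. We may assume $\eta<1$, as there is otherwise nothing to prove. Let $t$ be the largest stage with
$$
\Pr(W_t\ge s)\ge1-\eta .
$$
This $t$ is not random, and $0\le t<m$. For $W=W_{t+1}$, we have $\Pr(W\ge s)<1-\eta$.

\medskip\noindent
{\bf\textit{The clusters are not much larger than $s$.}} We show that $\E W\le2s/\eta$, adapting an argument that Hutchcroft (2021) used for percolation. It needs the inequality of Reimer (2000): for finitely many independent discrete variables, the probability that several events are each guaranteed by the values on disjoint sets of variables is at most the product of their probabilities.

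Declare all lineages active and go through $u=m,\dots,t+2$. At each step, move the active lineages at $u$ to $p_u$. If $p_u$ then holds at least $s$ active lineages, retire them as one group. Each group has fewer than $2s$ members, and no position ever keeps $s$ active lineages. So with $J$ groups in total, $W\le2sJ+s$.

The parents $p_u$ used by the members of a group while they were active guarantee that $W\ge s$. Different groups use disjoint sets of indices $u$, because active lineages which leave $u$ together stay together. Hence $\Pr(J\ge j)\le(1-\eta)^j$. This gives $\E J\le(1-\eta)/\eta$ and $\E W\le2s/\eta$.

\medskip\noindent
{\bf\textit{Given the variables before the cut, $X$ is concentrated.}} Fix the values $y$ of $Y_1,\dots,Y_t$. Then $X$ is a function of the choices at indices above $t$, whose distribution does not depend on $y$, by (a). Let $f$ change by at most one when one coordinate of its argument changes. We show that
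\begin{equation}\label{varb}
\var\{f(X)\mid y\}\ \le\ 4n\,\E W\ \le\ 8ns/\eta .
\end{equation}

Order the lineages, and reveal the choices above $t$ along one lineage after another. Let $\gamma_i$ be the set of indices newly revealed by lineage $i$, and let $n_i$ be the number of lineages which meet $\gamma_i$.

Given what was revealed before lineage $i$, carry out its step twice, independently. This gives $\gamma_i$ and $\gamma_i'$ with their choices. Complete both versions with one common, independent set of choices at the indices which they leave open. An observed variable can differ between the two versions only if its lineage reaches $\gamma_i\cup\gamma_i'$. Up to that point its lineage is the same in both versions, so it is counted in $n_i$ or in $n_i'$. The martingale increment of $f(X)$ at this step therefore has second moment at most $\frac12\E(n_i+n_i')^2\le2\,\E n_i^2$. Thus, for every order,
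$$
\var\{f(X)\mid y\}\ \le\ 2\sum_i\E n_i^2 .
$$

We average this bound over a uniformly random order, first holding all choices fixed. For $u>t$, let $L(u)$ be the set of lineages through $u$. These sets increase along each lineage and have at most $W$ members. The number $n_i$ is the largest $|L(u)|$ for which $i$ belongs to $L(u)$ and comes first in it, or zero if there is none. If $n_i\ge j$, then $i$ comes first in the smallest set along its lineage that has at least $j$ members. This has probability at most $1/j$. So the average of $n_i^2$ is at most $\sum_{j\le W}(2j-1)/j\le2W$, and \eqref{varb} follows.

\medskip\noindent
{\bf\textit{The pattern is chosen before the cut.}} For $l=1,2$, let $Z_l=Z_l(y)$ be a most probable element of $\C_l$ given $y$. Let $q$ be the conditional probability of $\C_l\setminus\{Z_l\}$, and suppose $q>0$. Assign the elements of $\C_l$, one at a time, to the currently less probable of two parts. The final probabilities of the parts differ by at most that of $Z_l$, so both are at least $q/2$.

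Take for $f$ the Hamming distance to the first part. It is zero on this part and, by property (1), at least $\delta n$ on the other. Hence $\var\{f(X)\mid y\}\ge q(\delta n)^2/4$, and \eqref{varb} gives $q\le32s/(\eta\delta^2n)$.

Let $B$ be the event that $W_t<s$, or that $X\in\C_l\setminus\{Z_l\}$ for some $l$. Then
$$
\Pr(B)\ \le\ \eta+\frac{64s}{\eta\delta^2n}\ =\ \frac{16}{\delta}\sqrt{\frac sn}.
$$

\medskip\noindent
{\bf\textit{The chosen pattern rarely fits the cluster.}} Using only $\F_t$, select a largest cluster $D$ at stage $t$. For a pattern $x$, let $h(x)$ be the probability that $|D|\ge s$ and that $x_D$ is among the at most $k$ values allowed by (b). Put $z(x)=\Pr(Z_1=x)+\Pr(Z_2=x)$. Then $\sum_xz(x)=2$ and, by property (2), $\sum_x\pi(x)h(x)\le k2^{-rs}$.

By (a), $Z_1$ and $Z_2$ are independent of $\F_t$. So for $x$ in the support of $\pi$,
$$
\mu(x)\ \le\ \Pr(X=x,\,B)+z(x)h(x).
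$$
With $\min(a,b)\le\sqrt{ab}$ and the Cauchy--Schwarz inequality, we obtain
$$
\sum_x\min\big(\pi(x),\mu(x)\big)\ \le\ \Pr(B)+\sum_x\sqrt{\pi(x)h(x)z(x)}\ \le\ \Pr(B)+\sqrt{2k\,2^{-rs}} ,
$$
which is the claim. \qed

\subsubsection*{Appendix D: Proof of Theorem \ref{thm3}}

By Gallager (1963), there are constants $\delta,r\in(0,1)$ and an integer $b$ with the following property. For all large multiples $n_0$ of $b$, some binary linear code of length $n_0$ has dimension at least $rn_0$ and minimum distance at least $\delta n_0$, and is defined by at most $n_0$ parity checks on at most $b$ coordinates each.

\medskip\noindent
{\bf\textit{A subcode with large projections.}} For a set $S$ of coordinates, let $L_S$ be the subcode of words which vanish outside $S$. Choose a nonempty $S$ which maximises $r'=\dim L_S/|S|$, and put $n=|S|$. Then $r'\ge r$. As $L_S$ contains a nonzero word, $\delta n_0\le n\le n_0$.

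For $D\subseteq S$, the projection of $L_S$ to $D$ has kernel $L_{S\setminus D}$, of dimension at most $r'(n-|D|)$. Its image therefore has dimension at least $r|D|$.

Let $c$ be uniform on $L_S$, let $x_0$ be an independent fair sign, and put $x_i=x_0(-1)^{c_i}$ for $i\in S$. The distribution $\pi_0$ of these $n$ variables has both properties of Proposition \ref{code}, with $\C_1,\C_2$ corresponding to the two values of $x_0$. Take $s=\lceil r^{-1}\log_2(2kd)\rceil$. If $n_0$ is of the same order as $d$, we get, for a constant $C'$ and all $k\ge2$,
\begin{equation}\label{last}
\Delta_k(\pi_0)\ \ge\ 1-C'\sqrt{\log(kd)/d}\,.
\end{equation}
When $s>n$, this holds trivially for $C'$ large enough.

\medskip\noindent
{\bf\textit{An Ising model for the subcode.}} For each parity check $A$, restricted to $S$, introduce signs $y_{A,1},\dots,y_{A,b}$, and define
$$
\Psi=\sum_A\Big\{\sum_{i\in A}(x_0-x_i)-\sum_{l=1}^b2^l\,(x_0-y_{A,l})\Big\}^2 .
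$$
Write any configuration as $x_i=x_0(-1)^{c_i}$ and $y_{A,l}=x_0(-1)^{e_{A,l}}$, with binary digits $c_i$ and $e_{A,l}$. The term for $A$ vanishes if and only if $\sum_{i\in A}c_i=\sum_l2^le_{A,l}$. This equation has exactly one solution for the digits $e_{A,l}$ if the left-hand side is even, and none otherwise. So the zeros of $\Psi$ correspond one-to-one to the pairs $(x_0,c)$ with $c\in L_S$.

As $\Psi$ is a homogeneous quadratic form, the distribution proportional to $e^{-\beta\Psi}$ is a palindromic Ising model. Its graph has $O(n_0)$ nodes and edges, also after coupling $x_0$ to all other nodes to make it connected. As $\beta\to\infty$, its margin for $(x_i)_{i\in S}$ tends to $\pi_0$.

Replace each node by a path with one node for each incident edge. The resulting graph has $O(n_0)$ nodes, each with at most three neighbours, and it has the previous graph as a minor. Choose $n_0$ of order $d$ so that there are at most $d$ nodes, and subdivide an edge until there are exactly $d$. By Lemma \ref{minor}, some palindromic Ising model $\pi$ on this graph has a margin within distance $1/d$ of $\pi_0$. Then $\Delta_k(\pi)\ge\Delta_k(\pi_0)-1/d$ for all $k$, and \eqref{last} proves the theorem. \qed

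\subsection*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=2pt}
\item Berkson, J. (1944). Application of the logistic function to bio-assay. \textit{J. Amer. Statist. Assoc.}, \textbf{39}, 357--365.
\item Burkholder, D.~L. (1991). Explorations in martingale theory and its applications. In: \textit{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIX}, Lecture Notes in Math. \textbf{1464}, Springer, 1--66.
\item Chekuri, C. and Chuzhoy, J. (2016). Polynomial bounds for the grid-minor theorem. \textit{J. ACM}, \textbf{63}, Article 40.
\item Diestel, R. (2017). \textit{Graph Theory}, 5th ed. Springer.
\item Edwards, R.~G. and Sokal, A.~D. (1988). Generalization of the Fortuin--Kasteleyn--Swendsen--Wang representation and Monte Carlo algorithm. \textit{Phys. Rev. D}, \textbf{38}, 2009--2012.
\item Gallager, R.~G. (1963). \textit{Low-Density Parity-Check Codes}. MIT Press.
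\item Glauber, R.~J. (1963). Time-dependent statistics of the Ising model. \textit{J. Math. Phys.}, \textbf{4}, 294--307.
\item Holley, R.~A. and Liggett, T.~M. (1975). Ergodic theorems for weakly interacting infinite systems and the voter model. \textit{Ann. Probab.}, \textbf{3}, 643--663.
\item Hutchcroft, T. (2021). Power-law bounds for critical long-range percolation below the upper-critical dimension. \textit{Probab. Theory Related Fields}, \textbf{181}, 533--570.
\item Lovett, S. and Viola, E. (2012). Bounded-depth circuits cannot sample good codes. \textit{Comput. Complexity}, \textbf{21}, 245--266.
\item Marchetti, G.~M. and Wermuth, N. (2016). Palindromic Bernoulli distributions. \textit{Electron. J. Statist.}, \textbf{10}, 2435--2460.
\item Marchetti, G.~M. and Wermuth, N. (2017). Explicit, identical maximum likelihood estimates for some cyclic Gaussian and cyclic Ising models. \textit{Stat}, \textbf{6}, doi:10.1002/sta4.155.
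\item Mont\'ufar, G. and Morton, J. (2015). When does a mixture of products contain a product of mixtures? \textit{SIAM J. Discrete Math.}, \textbf{29}, 321--347.
\item Mont\'ufar, G. and Rauh, J. (2017). Hierarchical models as marginals of hierarchical models. \textit{Int. J. Approx. Reasoning}, \textbf{88}, 531--546.
\item Pfeffer, A. (2001). Sufficiency, separability and temporal probabilistic models. \textit{Proc. 17th Conf. Uncertainty in Artificial Intelligence}, 421--428.
\item Qaqish, B.~F. (2003). A family of multivariate binary distributions for simulating correlated binary variables with specified marginal means and correlations. \textit{Biometrika}, \textbf{90}, 455--463.
\item Raftery, A.~E. (1985). A model for high-order Markov chains. \textit{J. Roy. Statist. Soc. B}, \textbf{47}, 528--539.
\item Reimer, D. (2000). Proof of the van den Berg--Kesten conjecture. \textit{Combin. Probab. Comput.}, \textbf{9}, 27--32.
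\item Robertson, N. and Seymour, P.~D. (1986). Graph minors. V. Excluding a planar graph. \textit{J. Combin. Theory B}, \textbf{41}, 92--114.
\item Steif, J.~E. and Tykesson, J. (2019). Generalized divide and color models. \textit{ALEA}, \textbf{16}, 899--955.
\item Tribe, R. and Zaboronski, O. (2011). Pfaffian formulae for one dimensional coalescing and annihilating systems. \textit{Electron. J. Probab.}, \textbf{16}, 2080--2103.
\item Wermuth, N. and Marchetti, G.~M. (2017). Generating large Ising models with Markov structure via simple linear relations. ArXiv:1704.01649.
\item Wermuth, N., Marchetti, G.~M. and Cox, D.~R. (2009). Triangular systems for symmetric binary variables. \textit{Electron. J. Statist.}, \textbf{3}, 932--955.
\end{list}
}

\end{document}
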